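\documentclass[12pt]{article}

\title{Computing regression expectiles\\ in an optimal number of passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\pend}{\hfill $\square$ \smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\maketitle

\begin{abstract}
Every step of a fixed point iteration for expectiles reads the whole data set. We determine how many such passes an arbitrary algorithm needs. Consider $d$ regressors, $b$-bit data and $S$ bits of memory, where $(db)^C \leq S \leq 2^{b/C}$. At each fixed rational level $\alpha \neq 1/2$, relative accuracy $2^{-L}$ for the regression expectile costs
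\[
\Theta\Big(1+\min\Big\{\frac{L}{\log S},\ \sqrt{\frac{dL}{\log S}},\ d\sqrt{\frac{b}{\log S}}\Big\}\Big)
\]
passes. The last term is the cost of the exact solution. The optimal method restarts a reweighting iteration at random elemental fits, and it extends to a class of M-quantiles. The lower bound holds for all randomized algorithms.
\end{abstract}

\section{Introduction}

A least squares fit can be computed in one pass over the data. Its asymmetric version, the regression expectile of Newey and Powell \cite{NP}, is usually found by reweighting the observations again and again, and each reweighting is another pass. When the data do not fit into memory, the number of passes is the main cost.

Ha, Hamel and Kostner \cite{HHK} study two such iterations in the univariate case. Their one-sided iteration is a contraction. Their two-sided iteration, a Newton method (see \cite{DSU}), finds the expectile of $N$ data points in at most $N$ steps. They ask whether similar procedures exist for M-quantiles \cite{BC, BKMR}. Their work also leaves open how fast any procedure can converge or terminate. We settle this for expectile regression in every dimension. The contributions are:

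-- an iteration whose error after $k \geq d$ passes is $S^{-\Omega(k^2/d)}$ with $S$ bits of memory, without assumptions on the distribution of the data or the conditioning of the design,

-- the same rate for all M-quantiles whose score has a derivative that is of bounded variation and bounded away from zero,

-- matching lower bounds for expectiles, for approximation as well as finite termination, valid for every algorithm.

Subsampling with variance reduction \cite{JZ, LLMY} gives a linear rate, which accounts for the term $L/\log S$ above. The two square root terms and the lower bounds are, as far as we know, new. The closest results on passes concern other problems. With polylogarithmic memory, the median takes $\Theta(\log N/\log\log N)$ passes \cite{MP, GM}. Linear programs in $d$ variables can be solved in $O(dr)$ passes with memory about $N^{1/r}$ \cite{AKZ}, improving on \cite{CC}, or to $L$ bits in about $\sqrt d\,L$ passes \cite{LSZZZ}. One-pass bounds for hinge losses are given in \cite{ABLMW}. One-pass expectile estimators such as \cite{CWH} aim at statistical accuracy, whereas our target is the solution for the given data.

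\section{Computation of regression $\alpha$-expectiles}

\subsection{Passes and memory}

The data are $N \leq d2^b$ observations $(x_n,y_n) \in \Z^d \times \Z$ with entries of absolute value at most $2^b$, where $b \geq 2$. The matrix $X$ with rows $x_n^T$ has rank $d$. We write $r_n(\beta) = y_n - x_n^T\beta$, use $|\cdot|$ for the Euclidean norm and take logarithms to base $2$.

A \emph{score} is a Lipschitz function $\psi \colon \R \to \R$ such that, for some constants $a>0$ and $V \geq 1$,
\begin{equation}
\label{EqScore}
\psi(0)=0, \qquad a \leq \psi' \leq 1, \qquad \psi' \text{ has total variation at most } V.
\end{equation}
Its regression M-quantile is the unique zero $\beta^*$ of
\[
G(\beta) = \sum_{n=1}^N x_n\, \psi(r_n(\beta)).
\]
The regression $\alpha$-expectile belongs to
\begin{equation}
\label{EqExpScore}
\psi(r) = \alpha r_+ - (1-\alpha) r_- = \tfrac12 (r + \theta |r|), \qquad \theta = 2\alpha-1,
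\end{equation}
with $a = \min\{\alpha,1-\alpha\}$ and $V=1$.

In a \emph{pass}, an algorithm reads the observations in their given order. From one observation to the next it keeps a state of at most $S$ bits. The update rule is arbitrary. It may depend on all parameters, on the current position and pass, and on free randomness. The output is determined by the final state and the randomness. The algorithm has \emph{accuracy} $L \in \{1,2,\ldots,\infty\}$ if, for each data set, its output $\beta$ satisfies
\begin{equation}
\label{EqAccuracy}
|X(\beta-\beta^*)| \leq 2^{-L}|y|
\end{equation}
with probability at least $2/3$. Thus $L=\infty$ asks for the exact solution.

\begin{theorem}
\label{ThmMain}
Let $\alpha \in (0,1)\setminus\{1/2\}$ be rational. There is a constant $C$ such that, whenever $(db)^C \leq S \leq 2^{b/C}$, the least number of passes in which the regression $\alpha$-expectile can be computed with accuracy $L$ is
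\[
\Theta\Big(1+\min\Big\{\frac{L}{\log S},\ \sqrt{\frac{dL}{\log S}},\ d\sqrt{\frac{b}{\log S}}\Big\}\Big).
\]
All constants depend on $\alpha$ only.
\end{theorem}

Some upper restriction on $S$ is needed, since enough memory holds the whole data set. The upper bound will follow from a result for general scores.

\begin{theorem}
\label{ThmUpper}
Let $\psi$ satisfy \eqref{EqScore}, and let $L<\infty$. There is a constant $C$ such that, for $S \geq (dbL)^C$, the regression M-quantile can be computed with accuracy $L$ in
\[
O\Big(1+\min\Big\{\frac{L}{\log S},\ \sqrt{\frac{dL}{\log S}}\Big\}\Big)
\]
passes. All constants depend on $a$ and $V$ only.
\end{theorem}

\subsection{A fixed point iteration with random restarts}

Observations with $x_n=0$ do not affect $G$ and are skipped. We assume $y \neq 0$, so that $|y| \geq 1$. A first pass yields $A=X^TX$, $|y|^2$ and $G(0)$. In this subsection we use coordinates in which $A=I$. In the original coordinates, this means that parameters are measured by $\beta^TA\beta$, and covariates and values of $G$ by $x^TA^{-1}x$. One has
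\[
\sum_n |x_n|^2=d, \qquad \Big|\sum_n c_nx_n\Big|^2 \leq \sum_n c_n^2 \quad \text{for all } c \in \R^N.
\]
By \eqref{EqScore}, $G(\beta)=H(\beta^*-\beta)$ with a symmetric matrix $H$, depending on $\beta$, such that $aI \preceq H \preceq I$. Hence the computable number $\delta(\beta)=|G(\beta)|/a$ satisfies
\begin{equation}
\label{EqCertificate}
|\beta-\beta^*| \leq \delta(\beta) \leq |\beta-\beta^*|/a.
\end{equation}
Moreover, $\delta$ is Lipschitz with constant $1/a$, and $\delta(0) \leq |y|/a$.

Once $\beta$ is close to $\beta^*$, many residuals are known to stay away from the kinks of $\psi$. Setting such observations aside is an old idea \cite{Meg, PK}. We measure the remaining ones by a determinant. With good probability, a round will either reduce this determinant or gain many digits at once.

Two sampling tools are needed. The first is a form of the leveraged volume sampling of Derezi\'nski, Warmuth and Hsu \cite{DWH}. Let finitely many rows $(u_i,v_i) \in \R^d\times\R$ be given, with $M=\sum_i u_iu_i^T$ invertible, and put $\|\gamma\|_M^2=\gamma^TM\gamma$. Draw $m=d^2$ rows independently with probabilities $p_i=u_i^TM^{-1}u_i/d$. Select a set $E$ of $d$ of these draws with probability
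\[
\frac{\det(U_E)^2}{\det M\, \prod_{i\in E} mp_i},
\]
where $U_E$ has the rows $u_i^T$, $i \in E$, and return $\gamma=U_E^{-1}v_E$. With the remaining probability, return nothing. We call this a \emph{random elemental fit}.

The procedure is well defined. By the Cauchy--Binet formula, the selection probabilities add up to $\det(M^{-1}\hat M)$, where $\hat M$ is the sum of $u_iu_i^T/(mp_i)$ over the draws. This determinant is at most $1$, because $M^{-1}\hat M$ has nonnegative eigenvalues and trace $d$.

The next result applies the moment estimate for volume sampling (compare \cite{DW}) to a subset of rows which the algorithm does not know.

\begin{proposition}
\label{PropElemental}
Let $\gamma^* \in \R^d$ and $s \geq 1$. Let $\mathcal D$ be a set of rows with $\det \sum_{i\in\mathcal D}u_iu_i^T \geq s^{-1}\det M$. With probability at least $1/(4s)$, a random elemental fit returns a vector $\gamma$ with
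\[
\|\gamma-\gamma^*\|_M^2 \leq 2sd^2\sum_{i\in\mathcal D}(v_i-u_i^T\gamma^*)^2.
\]
\end{proposition}

{\sc Proof.} Change coordinates so that $M=I$, and put $e_i=v_i-u_i^T\gamma^*$. A given set $E$ of $d$ rows is selected with probability $c_d\det(U_E)^2$, where
\[
c_d=m(m-1)\cdots(m-d+1)/m^d \geq 1/2.
\]
By the Cauchy--Binet formula, a subset of $\mathcal D$ is selected with probability at least $c_d/s$.

One has $\gamma-\gamma^*=U_E^{-1}e_E$. The column of $U_E^{-1}$ belonging to $i$ has length $\operatorname{vol}(E\setminus\{i\})/|\det U_E|$, where $\operatorname{vol}(F)$ is the volume spanned by the $u_j$, $j \in F$. Also $\sum_{|F|=d-1}\operatorname{vol}(F)^2=d$, since this sum is the elementary symmetric polynomial of degree $d-1$ in the eigenvalues of $M$. The Cauchy--Schwarz inequality gives
\[
\E\big[\,|\gamma-\gamma^*|^2;\ E\subseteq\mathcal D\,\big]
\leq c_d\, d\sum_{i\in\mathcal D}e_i^2\sum_{|F|=d-1}\operatorname{vol}(F)^2
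= c_d\,d^2\sum_{i\in\mathcal D}e_i^2.
\]
By Markov's inequality, the probability that $E \subseteq \mathcal D$ and the claimed bound fails is at most $c_d/(2s)$. This leaves probability at least $c_d/(2s) \geq 1/(4s)$. \pend

The second tool is a variance reduction step in the spirit of \cite{JZ, LLMY}. From now on, $s$ is an integer with
\begin{equation}
\label{EqS}
s \geq 4V^2d^3/a^4.
\end{equation}

\begin{proposition}
\label{PropRefine}
From $\beta^\circ$, $G(\beta^\circ)$ and an independent random sample of $1000s^3$ observations, one can compute $\hat\beta$ such that $\delta(\hat\beta)\leq\delta(\beta^\circ)/(10s)$ with probability at least $0.89$.
\end{proposition}

{\sc Proof.} Draw $m=1000s^3$ indices independently with probabilities $p_n=|x_n|^2/d$. With sums over the draws, define
\[
\hat A=\frac1m\sum\frac{x_nx_n^T}{p_n},\qquad
\hat G(\beta)=G(\beta^\circ)+\frac1m\sum\frac{x_n}{p_n}\big[\psi(r_n(\beta))-\psi(r_n(\beta^\circ))\big].
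\]
Then $\E\hat A=I$ and $\E\hat G(\beta^*)=0$. Bounding variances by second moments gives
\[
\E\|\hat A-I\|_{\rm Frob}^2\leq \frac{d^2}{m},\qquad \E|\hat G(\beta^*)|^2\leq \frac dm|\beta^\circ-\beta^*|^2.
\]
Thus, with probability at least $0.89$, both $\hat A\succeq I/2$ and $|\hat G(\beta^*)|^2\leq 10d\,\delta(\beta^\circ)^2/m$ hold. If $\hat A \succeq I/2$, then $-\hat G$ is the gradient of an $(a/2)$-strongly convex function, and we let $\hat\beta$ be its zero. Otherwise, we put $\hat\beta=\beta^\circ$. On the above event, \eqref{EqCertificate} and \eqref{EqS} yield
\[
\delta(\hat\beta)\leq\frac{2}{a^2}|\hat G(\beta^*)|\leq\frac{2}{a^2}\sqrt{\frac{10d}{m}}\,\delta(\beta^\circ)\leq\frac{\delta(\beta^\circ)}{10s}.
\]
\pend

Assume for now that $\psi$ is piecewise linear with finitely many kinks. For a kink $c$, let $\mu_c$ be the absolute jump of $\psi'$ at $c$, divided by $V$. Then $\sum_c\mu_c\leq1$. For expectiles, the only kink is $c=0$.

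Fix an integer $T\geq1$, and put $\eta=2^{-T}$ and $\varepsilon=2^{-L}|y|$. For the current iterate $\beta$, write $\delta=\delta(\beta)$ and
\[
J_n=\{r \in \R \mid |r-r_n(\beta)|\leq2\delta|x_n|\}.
\]
By \eqref{EqCertificate}, $r_n(\beta^*)\in J_n$. Call a pair $(n,c)$ \emph{undecided} if $c\in J_n$. Form the rows
\begin{equation}
\label{EqRows}
\sqrt{\mu_c}\,(x_n,\ y_n-c) \ \text{ for undecided } (n,c), \qquad \eta\,(x_n,\ x_n^T\beta) \ \text{ for all } n.
\end{equation}
Their Gram matrix is
\[
M=\eta^2I+\sum_{(n,c)\text{ undecided}}\mu_c\,x_nx_n^T, \qquad \eta^2I\preceq M\preceq2I.
\]

{\bf The iteration.} Start at $\beta=0$. While $\delta(\beta)>\varepsilon$, perform the following round.
\begin{enumerate}[(1)]
\item Compute $M$.
\item Draw $12s$ independent random elemental fits from the rows \eqref{EqRows}.
\item For each returned fit $\gamma$, let $\tilde r_n$ be the point of $J_n$ closest to $r_n(\gamma)$, and let $\ell_n$ be an affine piece of $\psi$ which is active at $\tilde r_n$. Solve the linear system $\sum_nx_n\ell_n(r_n(\gamma'))=0$ for $\gamma'$.
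\item Let $\beta^\circ$ minimize $\delta(\cdot)$ among $\beta$ and the vectors $\gamma'$. Compute $\hat\beta$ by Proposition \ref{PropRefine}, and round it to a point $\beta^+$ of a fixed grid with $|\beta^+-\hat\beta|\leq a\varepsilon/2$.
\item Compute $\delta^+=\delta(\beta^+)$. If $\delta^+\leq\max\{\delta/3,\varepsilon\}$, replace $\beta$ by $\beta^+$.
\end{enumerate}
Each step takes one pass. The rows \eqref{EqRows} are generated as the observations arrive, and all samples are drawn by weighted reservoir sampling. For expectiles, step (3) is an asymmetrically weighted least squares fit, the regression form of the two-sided step in \cite{HHK}.

\begin{proposition}
\label{PropRound}
Let $M^+$ denote the Gram matrix of the next round, if there is one.

(a) One always has $M^+\preceq M$.

(b) Given the past, with probability at least $3/4$ the round is the last one, or else $\delta^+\leq\delta/s$ and
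\[
\delta^+\leq\eta\delta \qquad\text{or}\qquad \det M^+\leq s^{-1}\det M.
\]
\end{proposition}

{\sc Proof.} Put $\rho_{n,c}=|r_n(\beta^*)-c|/|x_n|$. For $t \geq 0$, let $M(t)$ be the matrix obtained from $M$ by keeping only the undecided pairs with $\rho_{n,c}\leq t$, together with the term $\eta^2 I$.

(a) If $\beta$ is not replaced, then $M^+=M$. Otherwise $\delta^+\leq\delta/3$, since there is a next round. A pair which is undecided for $\beta^+$ has $\rho_{n,c}\leq3\delta^+\leq\delta$ by \eqref{EqCertificate}. It is therefore undecided for $\beta$, too. This shows
\begin{equation}
\label{EqNested}
M^+\preceq M(3\delta^+)\preceq M.
\end{equation}

(b) Let $\rho\geq0$ be the smallest number with $\det M(\rho)\geq s^{-1}\det M$, and put $\omega=\max\{\rho,\eta\delta\}$. Let $\mathcal D$ consist of the rows which make up $M(\rho)$. The sum of their squared residuals at $\beta^*$ is at most
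\[
\rho^2\sum_n|x_n|^2+\eta^2|\beta-\beta^*|^2\leq2d\omega^2.
\]
By Proposition \ref{PropElemental}, with probability at least $1-e^{-3}$ one of the fits satisfies
\[
\|\gamma-\beta^*\|_M\leq2\sqrt s\,d^{3/2}\omega.
\]

Consider step (3) for this fit, and put $m_n=\sum_{c\in J_n}\mu_c\leq1$. The function $\psi-\ell_n$ vanishes at $\tilde r_n$ and has Lipschitz constant $Vm_n$ on $J_n$. Since $r_n(\beta^*)\in J_n$, one has $|\tilde r_n-r_n(\beta^*)|\leq|x_n^T(\gamma-\beta^*)|$. All $\ell_n$ have slope at least $a$. Consequently,
\begin{align*}
a|\gamma'-\beta^*|
&\leq\Big|\sum_nx_n(\ell_n-\psi)(r_n(\beta^*))\Big| \\
&\leq V\Big(\sum_nm_n^2\,|x_n^T(\gamma-\beta^*)|^2\Big)^{1/2}
\leq V\|\gamma-\beta^*\|_M.
\end{align*}
With \eqref{EqCertificate} and \eqref{EqS}, this gives $\delta(\beta^\circ)\leq\min\{\delta,s\omega\}$. By Proposition \ref{PropRefine},
\[
\delta(\hat\beta)\leq\tfrac1{10}\min\{\delta/s,\omega\}
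\]
with total probability at least $0.89(1-e^{-3})>3/4$.

Suppose that this happens and the round is not the last one. Then $\varepsilon<\delta^+\leq\delta(\hat\beta)+\varepsilon/2$, so $\delta^+\leq\frac15\min\{\delta/s,\omega\}$. In particular, $\beta$ is replaced. If $\omega=\eta\delta$, the first alternative holds. Otherwise $3\delta^+<\rho$, and the second alternative follows from \eqref{EqNested} and the minimality of $\rho$. \pend

{\sc Proof of Theorem \ref{ThmUpper}.} Suppose first that $\psi$ is piecewise linear, and that its kinks, slopes and intercepts are rationals with a common denominator and $O(b+L+\log d)$ bits.

Call a round successful if the event in Proposition \ref{PropRound} (b) occurs. During the iteration, $\delta$ does not increase and lies between $2^{-L}|y|$ and $|y|/a$. Likewise, $\det M$ does not increase and lies between $\eta^{2d}$ and $2^d$. With $L'=L+\log(1/a)$, the number of successful rounds before the last round is therefore at most
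\[
k_0=\min\Big\{\frac{L'}{\log s},\ \frac{L'}{T}+\frac{d(2T+1)}{\log s}\Big\}.
\]
Choose $T=\lceil\sqrt{L\log s/d}\,\rceil$. Use the first term if $L\leq d\log s$, and the second one otherwise. This gives
\[
k_0=O\big(\min\{L/\log s,\ \sqrt{dL/\log s}\}\big).
\]
The expected number of rounds is at most $\frac43(k_0+1)$. Hence the iteration ends within $4(k_0+1)$ rounds with probability at least $2/3$. Its output satisfies \eqref{EqAccuracy} by \eqref{EqCertificate}.

To bound the memory, return to the original coordinates. A grid of mesh $2^{-O(b+L+\log d)}$ suffices in step (4). Since $\det A\geq1$, the smallest eigenvalue of $A$ is at least $(\operatorname{tr}A)^{1-d}$. So all rounded iterates have polynomially many bits in $d,b,L$. Within a round one stores sampled rows, solutions of $d\times d$ linear systems, and running sums whose terms have a common denominator. Square roots need not be stored, as their squares are rational. The memory is thus at most $(sdbL)^{C_0}$ for a constant $C_0$. Take $s=\lfloor S^{1/(2C_0)}\rfloor$. If $C$ is large, then \eqref{EqS} holds, the memory is at most $S$, and $\log s=\Theta(\log S)$.

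Finally, let $\psi$ be any score. All $|r_n(\beta^*)|$ are at most $2|y|/a$, hence at most a power of two $Q$ with $\log Q=O(b+\log d)$. Let $h$ be a negative power of two. Interpolate $\psi$ linearly on $h\Z\cap[-Q,Q]$. Round the slopes up to multiples of $h/(2Q)$, keep the value $0$ at $0$, and extend the two outer pieces to $\R$. The new function satisfies \eqref{EqScore} with $V+1$ in place of $V$, and it differs from $\psi$ by at most $2h$ on $[-Q,Q]$. By \eqref{EqCertificate}, the vector $X\beta^*$ moves by at most $2h\sqrt N/a$. This is below $2^{-L-1}$ for some $h$ with $\log(1/h)=O(b+L+\log d)$. The new function does not depend on the data, and we apply the first case to it with accuracy $L+1$. \pend

{\bf Finite termination.} We deduce the upper bound in Theorem \ref{ThmMain}. Its assumptions imply $\log d\leq b$. Given the signs of its residuals, $\beta^*$ solves a weighted least squares problem with weights $\alpha$ and $1-\alpha$. By Cramer's rule, its coordinates are rationals with denominators $2^{O(db)}$. The smallest eigenvalue of $A$ is at least $2^{-O(db)}$, and $|y|\leq2^{O(b)}$. So there is $L_0=O(db)$ such that accuracy $L_0$ determines $\beta^*$ exactly, by rounding to the nearest such rationals. It remains to apply Theorem \ref{ThmUpper} with accuracy $\min\{L,L_0\}$.

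\subsection{Lower bounds}

We encode a path through a layered graph in the digits of a regression expectile. The graph has layers $0,\ldots,k$, and layer $0$ is a single node $\nu_0$. Each node $\nu$ carries a label $Y_\nu$ from an alphabet of size $B$. A node in a layer $j<k$ has $B$ distinct successors in layer $j+1$, one for each letter. The \emph{path} is defined by letting $\nu_{j+1}$ be the successor of $\nu_j$ for the letter $Y_{\nu_j}$.

The following is a version of the standard bound for pointer chasing \cite{NW, GM}. We include its proof.

\begin{proposition}
\label{PropPointer}
Let the labels be independent and uniform. Let the input consist of segments of fixed lengths for the layers $k,k-1,\ldots,0$, in this order, each depending only on the labels of its layer. An algorithm with $k$ passes and $S$ bits of memory finds $Y_{\nu_k}$ with probability at most $1/B+k\sqrt{kS/(2B)}$.
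\end{proposition}

{\sc Proof.} Fix the randomness of the algorithm. Call its state at the end of a segment a message of that layer. Reveal the messages of the first pass, then $Y_{\nu_0}$, then the messages of the second pass, then $Y_{\nu_1}$, and so on. Each revealed item is a function of the earlier items and the labels of a single layer. Hence the layers stay conditionally independent, and an item changes only the conditional law of its own layer.

Let $\Pi_j$ consist of the items up to $Y_{\nu_{j-1}}$, with $\Pi_0$ empty. It determines $\nu_j$. Let $\Delta_j$ be the expected total variation distance between the law of $Y_{\nu_j}$ given $\Pi_j$ and the uniform law. Then $\Delta_0=0$.

For $j<k$, let $\Pi_j'$ consist of $\Pi_j$ and the messages of the layers $k,\ldots,j+1$ in pass $j+1$. It contains at most $k$ items of layer $j+1$, all of them messages. By the chain rule, its mutual information with that layer is at most $kS$. For a node $\nu$ in layer $j+1$, let $\xi_\nu \in [0,1]$ be the total variation distance between the law of $Y_\nu$ given $\Pi_j'$ and the uniform law. Independence of the labels and Pinsker's inequality give $\E\sum_\nu\xi_\nu^2\leq kS/2$. So the average of $\xi_\nu$ over the $B$ successors of $\nu_j$ has expectation at most $\sqrt{kS/(2B)}$.

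Layer $j+1$ has the same law given $\Pi_{j+1}$ as given $\Pi_j'$. Layer $j$ has the same law given $\Pi_j'$ as given $\Pi_j$. Therefore
\[
\Delta_{j+1}=\E\,\xi_{\nu_{j+1}}\leq\Delta_j+\sqrt{kS/(2B)}.
\]
The output is a function of $\Pi_k$, so it is correct with probability at most $1/B+\Delta_k$. \pend

From now on, $\psi$ is the score \eqref{EqExpScore}, and $\theta=p/q$ with integers $p\neq0$ and $q \geq 1$. The encoding rests on the identity
\begin{equation}
\label{EqPair}
\psi(r+t)+\psi(r-t)=r+\theta\max\{|r|,t\}, \qquad t\geq0.
\end{equation}
It shows that the spread $t$ of a pair of observations affects their joint score only when the fit passes between them.

\medskip
{\bf The graph.} Let $D,K\geq1$ be integers, let $B\geq3$ be odd, and use the alphabet $\{-(B-1)/2,\ldots,(B-1)/2\}$. Put $k=DK-1$. Layer $0$ belongs to block $1$, has depth $0$ and consists of the empty word. A layer $j=(i-1)K+h \leq k$ with $1\leq h\leq K$ belongs to block $i$, has depth $h$ and consists of all words of length $h$. For $h<K$, the successor of a word is obtained by appending the letter. For $h=K$, it is the one-letter word in the next block.

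Let $\bar n$ be the number of all nodes, and let $g_i$ be the number of nodes in the blocks $i-1$ and $i$ together. Define
\[
R=24\bar nB|p|q,\qquad \tau_h=R^{K+2-h}\quad(0\leq h\leq K+1),\qquad \Lambda=R^K,\qquad W=R\tau_0.
\]
The word $\nu=(v_1,\ldots,v_h)$ has the center $c_\nu=\sum_{l\leq h}4v_l\tau_l$. The centers of a layer of depth $h$ are distinct multiples of $4\tau_h$, and they add up to zero. For a node $\nu$ of block $i$ and depth $h$, set
\begin{equation}
\label{EqSpreads}
t_\nu^\pm=
\begin{cases}
\tau_h+8g_iY_\nu\tau_{h+1}/\theta & \text{if } h<K,\\
\tau_K\pm8g_{i+1}Y_\nu\tau_{K+1}/\theta & \text{if } h=K.
\end{cases}
\end{equation}
By the choice of $R$, these are integers in $[\tau_h/2,3\tau_h/2]$.

\medskip
{\bf The data.} The $2D-1$ regression coefficients are called $\beta_1,\ldots,\beta_D$ and $u_2,\ldots,u_D$. We put $u_1=1$ and $\beta_{D+1}=0$. The coefficient $u_i$ will be the unit of length in block $i$. This produces very small scales from short integers.

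An observation is specified by its residual, an affine function of the coefficients. For each node $\nu$ of block $i$ and depth $h$, and for each sign, put
\[
r=r_\nu^\pm=\beta_i\pm\beta_{i+1}-c_\nu u_i
\]
and include four observations with the residuals
\begin{equation}
\label{EqQuadruple}
-r+t_\nu^\pm u_i,\qquad -r-t_\nu^\pm u_i,\qquad r+\tau_hu_i,\qquad r-\tau_hu_i.
\end{equation}
For $i=2,\ldots,D$, include two further observations with the residuals
\begin{equation}
\label{EqLinks}
\pm W(u_{i-1}-\Lambda u_i).
\end{equation}
There are at most $10\bar n\leq R$ observations. All entries are integers of absolute value at most $W\Lambda\leq R^{5K}$. We order the data by layers as in Proposition \ref{PropPointer} and put \eqref{EqLinks} into the last segment.

\begin{proposition}
\label{PropEncoding}
This design has full rank. If $2^L\geq R^{8DK}$, then $Y_{\nu_k}$ can be read off from any coefficient vector which satisfies \eqref{EqAccuracy}, by a rule which does not depend on the labels.
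\end{proposition}

{\sc Proof.} Write $v_{i,h}$ for the label of the path node in layer $(i-1)K+h-1$, where $1 \leq i \leq D$ and $1 \leq h \leq K$. Then $Y_{\nu_k}=v_{D,K}$. For $z_2,\ldots,z_D\in[-1,1]$ and $z_1=z_{D+1}=0$, consider the point
\begin{equation}
\label{EqCandidate}
u_i=\frac{u_{i-1}}{\Lambda+z_i}\quad(i\geq2),\qquad
\beta_i=u_i\Big(\sum_{h=1}^K4v_{i,h}\tau_h+4v_{i,1}\tau_{K+1}z_i\Big).
\end{equation}
We show that the regression expectile is of this form. Let $F$ be the convex loss obtained by summing $\int_0^{r_n}\psi$ over all residuals $r_n$, so that $\nabla F=-G$.

First, we locate the fit. At \eqref{EqCandidate}, one has
\[
|\beta_i|\leq4B\tau_1u_i, \qquad |\beta_{i+1}|\leq8B\tau_{K+1}u_i.
\]
The path node $\nu$ of block $i$ and depth $h$ is the word $(v_{i,1},\ldots,v_{i,h})$. Hence $|\beta_i-c_\nu u_i|\leq4B\tau_{h+1}u_i$, and
\begin{equation}
\label{EqActive}
|r_\nu^\pm|\leq12B\tau_{h+1}u_i\leq\tau_hu_i/2.
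\end{equation}
For every other node of the same layer, it follows that $|r_\nu^\pm|\geq3\tau_hu_i$.

Secondly, we differentiate with respect to the $\beta_i$. By \eqref{EqPair}, the loss of the four observations \eqref{EqQuadruple} has the derivative
\[
2r-\theta\big(\max\{|r|,t_\nu^\pm u_i\}-\max\{|r|,\tau_hu_i\}\big)
\]
with respect to $r$. This equals $2r-\theta(t_\nu^\pm-\tau_h)u_i$ on the path and $2r$ elsewhere. The terms $2r$ contribute $4g_i\beta_i$ to $\partial F/\partial\beta_i$, because both signs occur and the centers add up to zero. By \eqref{EqSpreads}, a path node of block $i$ and depth $h<K$ contributes a further $-16g_iv_{i,h+1}\tau_{h+1}u_i$ to $\partial F/\partial\beta_i$, and nothing further to $\partial F/\partial\beta_{i+1}$. A path node of depth $K$ contributes nothing further to $\partial F/\partial\beta_i$, and
\[
-16g_{i+1}v_{i+1,1}\tau_{K+1}u_i=-16g_{i+1}v_{i+1,1}(\tau_1+\tau_{K+1}z_{i+1})u_{i+1}
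\]
to $\partial F/\partial\beta_{i+1}$. Thus all $\partial F/\partial\beta_i$ vanish at \eqref{EqCandidate}, for every $z$.

Thirdly, we choose $z$. Let $f_i$ be the contribution of the observations \eqref{EqQuadruple} to $\partial F/\partial u_i$. It is continuous in $z$. It has at most $8\bar n$ terms, each with a coefficient of size at most $2\tau_0$ and a residual of size at most $3\tau_0u_i$. So $|f_i|\leq W^2u_i$. The two observations \eqref{EqLinks} have the total loss $W^2(u_{i-1}-\Lambda u_i)^2/2$. Therefore $\partial F/\partial u_i=0$ is equivalent to
\[
z_i=\frac1\Lambda\Big(\frac{z_{i+1}}{\Lambda+z_{i+1}}+\frac{f_i}{W^2u_i}\Big),\qquad i=2,\ldots,D.
\]
The right hand side maps $[-1,1]^{D-1}$ continuously into itself. Brouwer's theorem provides a solution, and there $\nabla F=0$. For $D=1$, this step is void.

It remains to decode. Suppose that a change of the coefficients alters every residual by at most $e$. By \eqref{EqLinks} and induction, each $u_i$ changes by at most $e/W$. Averaging the last two residuals in \eqref{EqQuadruple} for the nodes with center $0$, and combining the two signs, shows that each $\beta_i$ changes by at most $e$. The case $e=0$ gives full rank, so the point found above is the regression expectile.

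Under \eqref{EqAccuracy} we may take $e=2^{-L}|y|$. Since $|y|\leq RW$ and $u_D\geq(2\Lambda)^{-D}$, the assumption on $L$ gives $e\leq u_D/2$. As $|\beta_D/u_D|\leq W$, the quotient $\beta_D/u_D$ changes by at most $2$. By \eqref{EqCandidate}, the computed quotient is within $2B\tau_{K+1}+2<2\tau_K$ of $\sum_h4v_{D,h}\tau_h$. These sums are distinct multiples of $4\tau_K$ for distinct words. Hence the computed quotient determines $v_{D,K}$. \pend

{\sc Proof of the lower bound in Theorem \ref{ThmMain}.} One pass is always needed, as the data $X=I$, $y=\pm(1,0,\ldots,0)^T$ show.

Let $B$ be the smallest odd integer above $5S^4$. If $DK\leq S$, then $\bar n\leq DKB^K\leq B^{K+1}$ and $\log R=O(K\log B)$. So there is $C_1 \geq 1$, depending only on $\alpha$, such that the conditions
\begin{equation}
\label{EqBudget}
2D-1\leq d,\qquad K^2\leq\kappa:=\frac{b}{C_1\log B},\qquad DK^2\leq\lambda:=\frac{L}{C_1\log B}
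\end{equation}
imply $DK\leq db\leq S$, $R^{5K}\leq2^b$ and $R^{8DK}\leq2^L$. For each of the $d-(2D-1)$ unused coefficients, add one observation which has that coefficient as its residual. The resulting data set is admissible.

By Proposition \ref{PropEncoding}, an algorithm with accuracy $L$ finds $Y_{\nu_k}$ with probability at least $2/3$. By Proposition \ref{PropPointer}, with $k=DK-1$ passes this probability is at most $1/B+\sqrt{S^4/(2B)}<2/3$. Thus \eqref{EqBudget} forces at least $DK$ passes.

One has $\log B=\Theta(\log S)$, and $\kappa\geq1$ if $C$ is large. If $\lambda<1$, the claimed lower bound is a constant and has been shown already. Otherwise, choose
\[
D=\min\{\lceil d/2\rceil,\lfloor\lambda\rfloor\},\qquad K=\big\lfloor\sqrt{\min\{\lambda/D,\kappa\}}\big\rfloor \geq 1.
\]
Then \eqref{EqBudget} holds. If $D=\lfloor\lambda\rfloor$, then $DK\geq\lambda/2$. If $D=\lceil d/2\rceil$, then $DK\geq\frac14\min\{\sqrt{d\lambda},\,d\sqrt\kappa\}$. This includes the case $L=\infty$. \pend

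\subsection{Finite termination for sample expectiles}

The sample expectiles of \cite{HHK} are the case $d=1$ with all $x_n=1$. The above construction uses covariates of both signs, so it needs a small change.

\begin{corollary}
\label{CorSample}
Let $\alpha\neq1/2$ be rational, and let $b^C\leq S\leq2^{b/C}$ with $C$ large enough. Computing the exact $\alpha$-expectile of at most $2^b$ integers in $[-2^b,2^b]$ takes $\Theta(\sqrt{b/\log S})$ passes.
\end{corollary}

{\sc Proof.} The upper bound is contained in Theorem \ref{ThmMain}. For the lower bound, take the graph with $D=1$. The sample consists of the points $c_\nu\pm t_\nu$ for all nodes $\nu$, and one more point $y_0$. Let $G_0$ be the function $G$ for the spreads $t_\nu=\tau_h$, where $h$ is the depth of $\nu$, and choose $y_0$ such that $G_0(0)=0$. The actual spreads are
\[
t_\nu=\tau_h+\big(G_0(c_\nu)-G_0(c_\nu+4Y_\nu\tau_{h+1})\big)/\theta.
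\]
Since $G_0$ has Lipschitz constant $2\bar n+1$, one has $|t_\nu-\tau_h|\leq\tau_h/2$.

Put $\beta=\sum_{h=0}^{K-1}4Y_{\nu_h}\tau_{h+1}$. As in \eqref{EqActive}, $|\beta-c_\nu|\leq\tau_h/2$ on the path, and $|\beta-c_\nu|\geq3\tau_h$ elsewhere. By \eqref{EqPair} and telescoping,
\[
G(\beta)=G_0(\beta)+\theta\sum_{h=0}^{K-1}(t_{\nu_h}-\tau_h)=G_0(0)=0.
\]
So $\beta$ is the expectile, and it determines the last label of the path.

The points have a common denominator which depends only on $\alpha$. After clearing it, they have $O(K^2\log B)$ bits. Take $B$ as in the previous proof and $K$ a small enough multiple of $\sqrt{b/\log S}$. Proposition \ref{PropPointer} then shows that $K$ passes are needed. \pend

With $S=b^C$, the optimal number of passes is of order $\sqrt{b/\log b}$. The two-sided iteration can need the square of this number.

\begin{example}
Let $\alpha<1/2$ be rational, $m \geq 2$ and $Q=\lceil(m+1)/(1-2\alpha)\rceil$. Take $y_j=Q^j$ for $j=1,\ldots,m$, and $y_0=-\frac{\alpha}{1-\alpha}\sum_{j=1}^my_j$. The expectile is $0$. If $y_j$ with $j\geq1$ is the largest data point not above $\beta$, then the two-sided iteration maps $\beta$ to
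\[
\frac{\alpha\sum_{l>j}y_l+(1-\alpha)\sum_{l\leq j}y_l}{\alpha(m-j)+(1-\alpha)(j+1)}
\geq\frac{(1-2\alpha)\sum_{l=1}^jy_l}{m+1}\geq Q^{j-1}.
\]
The sample mean is the value for $j=m$. Started there, the iteration needs at least $m$ steps. After clearing the denominator, the data have $b=\Theta(m\log m)$ bits, so $m$ is of order $b/\log b$.
\end{example}

\begin{remark}
For $N$ integers of polynomial size and memory $(\log N)^C$, Corollary \ref{CorSample} gives $\Theta(\sqrt{\log N/\log\log N})$ passes. This is the square root of the number required for the median \cite{MP, GM}.
\end{remark}

\section{Conclusion}

Theorem \ref{ThmMain} describes three phases for the best possible computation of a regression expectile. During the first $d$ or so passes, the number of correct digits grows linearly. After that, it grows quadratically in the number of passes. The exact solution is reached after about $d\sqrt{b/\log S}$ passes. In the worst case, no algorithm improves on any of these phases by more than a constant factor.

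The iteration converges at the same rate for all scores satisfying \eqref{EqScore}, which answers the question in \cite{HHK} for this class of M-quantiles. It stops with the certificate \eqref{EqCertificate}, so it can be run without any risk of a wrong answer. We have not optimized the polynomial in its memory requirement. We leave open the dependence on $\alpha$ at extreme levels, the existence of a deterministic method with the same rate, and the pass complexity for bounded scores such as Huber's.

\begin{thebibliography}{99}

\bibitem{ABLMW} A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.

\bibitem{AKZ} S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. In {\em PODS}, 2019.

\bibitem{BKMR} F. Bellini, B. Klar, A. M\"uller and E. Rosazza Gianin. Generalized quantiles as risk measures. {\em Insurance: Mathematics and Economics}, 54:41--48, 2014.

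\bibitem{BC} J. Breckling and R. Chambers. M-quantiles. {\em Biometrika}, 75:761--771, 1988.

\bibitem{CWH} W. Cao et al. Renewable estimation in linear expectile regression models with streaming data sets. arXiv:2602.22687, 2026.

\bibitem{CC} T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. {\em Discrete and Computational Geometry}, 37:79--102, 2007.

\bibitem{DSU} A. Daouia, G. Stupfler and A. Usseglio-Carleve. An expectile computation cookbook. {\em Statistics and Computing}, 34, 2024.

\bibitem{DW} M. Derezi\'nski and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. In {\em NeurIPS}, 2017.

\bibitem{DWH} M. Derezi\'nski, M. K. Warmuth and D. Hsu. Leveraged volume sampling for linear regression. In {\em NeurIPS}, 2018.

\bibitem{GM} S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. {\em SIAM Journal on Computing}, 38:2044--2059, 2009.

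\bibitem{HHK} T. K. L. Ha, A. H. Hamel and D. Kostner. Computing expectiles via fixed point iterations. arXiv:2509.00408, 2025.

\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In {\em NeurIPS}, 2013.

\bibitem{LLMY} J. D. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

\bibitem{LSZZZ} S. C. Liu, Z. Song, H. Zhang, L. Zhang and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In {\em ICALP}, 2023.

\bibitem{Meg} N. Megiddo. Linear programming in linear time when the dimension is fixed. {\em Journal of the ACM}, 31:114--127, 1984.

\bibitem{MP} J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. {\em Theoretical Computer Science}, 12:315--323, 1980.

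\bibitem{NP} W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. {\em Econometrica}, 55:819--847, 1987.

\bibitem{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. {\em SIAM Journal on Computing}, 22:211--219, 1993.

\bibitem{PK} S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. {\em Statistical Science}, 12:279--300, 1997.

\end{thebibliography}

\end{document}
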